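# Multiply Robust Testing of Mutual Conditional Independence: Samplers versus Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how robust a test of the mutual conditional independence of $X_1,\dots,X_m$ given $Z$ can be to the errors of learned generative models. For every set of interacting variables we find the minimax detection boundary up to constants. It equals $n^{-1/2}$ plus a product of powers of the errors, with exponents given by a fractional matching problem. Under mean square errors and an unstructured $Z$, triple robustness is impossible for every interaction. When the errors depend on different blocks of $Z$, the answer turns on how the model for $Z$ can be used. If its density can be evaluated, a cumulant correction gives omnibus tests whose order of robustness can be arbitrarily high and whose limiting behavior matches the oracle test. If the model can only be sampled, it does not improve the boundary, even when it is exact and is queried adaptively any finite number of times. For polynomial-time tests that may read the code of the generator, the barrier for two variables persists if and only if one-way functions exist.

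*Keywords:* Conditional Independence Test; Generative Models; Kernel Method; Minimax Testing; Multiple Robustness; One-Way Functions.

## 1 Introduction

Mutual conditional independence (CI) is a basic assumption in graphical models, measurement models and causal inference. Given i.i.d. copies of $(X_1,\dots,X_m,Z)$, we consider testing

$$H_0:\ X_1,\dots,X_m\text{ are mutually independent given }Z.$$

Already for $m=2$, a test that is valid over the whole null has no power (Shah and Peters, 2020), so practical tests rely on learned models of the conditional distributions. Zhang, Huang, Yang and Shao (2024), henceforth ZHYS, showed that for $m=2$ it suffices to *sample* from two learned generators whose errors have product $o(n^{-1/2})$. They left open the construction of a triply or multiply robust test of mutual CI. This raises two questions. How many errors can be made to multiply? And is anything lost by using models that produce samples but no likelihoods?

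### 1.1 Related literature

Doubly robust CI tests include those of Shah and Peters (2020), Shi et al. (2021), ZHYS, and Zhang, Yang and Shao (2026). Chen, Tang and Li (2026) test mutual CI by combining conditional covariance operators for a sequence of two-way hypotheses. Kernel measures of unconditional three-way interaction were studied by Sejdinovic, Gretton and Bergsma (2013).

Our minimax formulation follows Balakrishnan, Kennedy and Wasserman (2023), who fix the preliminary estimates and assume only bounds on their errors. They showed that the product of two errors is optimal for the expected conditional covariance, and Jin and Syrgkanis (2025) did so for treatment effects. Improvements are known under smoothness (Robins et al., 2008), under non-Gaussian treatment noise (Jin, Mackey and Syrgkanis, 2025), and when approximation and stochastic errors are separated (Gu et al., 2026). These works do not treat interactions among $m$ variables, nor do they compare sampling with density evaluation. The latter distinction is classical in learning theory (Kearns et al., 1994).

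Several of our tools are borrowed. The product $\star$ below is a version of the convolution used in cluster expansions (Ruelle, 1969). Cancellation through replicated variables follows Ginibre (1970), and the root-of-unity formula for cumulants is due to Good (1975). Bounding dependence by products along paths goes back to Wright (1934). Pairing a generalized Hölder inequality with linear programming duality follows Friedgut and Kahn (1998). Our lower bounds develop the random-sign mixtures of Robins et al. (2009), and the pseudorandom labels are in the spirit of Goldreich (1990).

### 1.2 Our contributions

We answer both questions.

1. For each set $S$ of interacting variables, the minimax detection boundary is of order $n^{-1/2}+\Pi_S$, where $\Pi_S$ is an explicit combinatorial function of the errors (Theorem 3). The upper bound uses a statistic that does not need to know the structure of the errors. That statistic matches the oracle when $\Pi_S=o(n^{-1/2})$ and the generators are consistent (Theorems 1 and 2).
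2. In the setting of ZHYS, the order of robustness is exactly two for every $S$. With structured errors, every rational order of at least two occurs.
3. A density model for $Z$ can raise the order without limit. An exact sampler for $Z$ and all its conditional distributions cannot raise it at all (Theorem 4).
4. Giving an efficient test the code of the sampler removes the two-variable barrier if and only if one-way functions do not exist (Theorem 5).

### 1.3 Organization and notations

Section 2 constructs the test, Section 3 states the theory, Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

Write $[k]=\{1,\dots,k\}$. All variables take values in standard Borel spaces. The covariate $Z=(Z_1,\dots,Z_k)$ consists of $k\ge1$ blocks, each of arbitrary dimension. We fix a product probability measure $\mu=\bigotimes_v\mu_v$ on its range, and $\|\cdot\|_p$ denotes the $L^p(\mu)$ norm. Superscripts index observations. For $X$ and $z$, a set subscript denotes a subvector. For Hilbert-valued quantities it denotes a tensor product, as in $R_T=\bigotimes_{j\in T}R_j$, and tensor factors are always arranged in the order of $j$. The constant $K$ may change between lines. It depends only on $m$, $k$ and the quantities $|\mathcal C|$ and $B$ of Assumption 2.

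## 2 Mutual CI Testing Using Generators and Likelihoods

### 2.1 Population-level interaction measures

**Assumption 1.** The kernels for $X_1,\dots,X_m$ and $Z$ are measurable and bounded by one. Their feature maps $\phi_1,\dots,\phi_m,\phi_Z$ take values in separable Hilbert spaces.

Let $g_j(z)=\mathbb E[\phi_j(X_j)\mid Z=z]$ and $R_j=\phi_j(X_j)-g_j(Z)$. For $S\subseteq[m]$ with $|S|\ge2$, put

$$\xi_S=R_S\otimes\phi_Z(Z),\qquad \Sigma_S=\mathbb E\,\xi_S .$$

Call $S$ *tight* if every proper subvector of $X_S$ is mutually independent given $Z$. Under $H_0$ every $S$ is tight. Under any alternative, a minimal conditionally dependent set is tight. Tight sets therefore account for all violations of $H_0$.

Let $\widehat P_{j|z}$ be a generator for $X_j$ given $Z=z$, trained on independent data and treated as fixed. Write $\widehat g_j(z)$ for its mean embedding and $a_j=g_j-\widehat g_j$ for its error. Given $Z$, draw $M\ge1$ synthetic copies $\widehat X_{j,b}$ from each generator, independently of each other and of $X$. Set

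$$\widehat R_j=\phi_j(X_j)-\frac1M\sum_{b=1}^M\phi_j(\widehat X_{j,b}),\qquad \widehat\xi_S=\widehat R_S\otimes\phi_Z(Z).$$

**Lemma 1.** *Suppose Assumption 1 holds and $S$ is tight. Then $\|\Sigma_S\|$ is the maximum mean discrepancy, for the product kernel, between the law of $(X_S,Z)$ and its conditionally independent version. Moreover,*

$$\mathbb E[\widehat R_T\mid Z]=a_T(Z)\quad(\emptyset\ne T\subsetneq S),\qquad \mathbb E[\widehat R_S\mid Z]=a_S(Z)+\mathbb E[R_S\mid Z].$$

For $|S|=2$, $\|\Sigma_S\|^2$ is the measure MMDCI of ZHYS. We call $n^{-1}\sum_i\widehat\xi_S^{\,i}$ the *plain statistic*. It is the direct extension of their construction, and its bias is $\mathbb E[a_S(Z)\otimes\phi_Z(Z)]$.

### 2.2 A multiply robust population-level characterization

Fix $p\in[2,\infty]$ and $B\ge2$. Let $q$ be a learned probability density for $Z$ with respect to $\mu$, with $B^{-1}\le q\le B$. Let $\mathcal C$ be a finite set of *factors*, disjoint from $[m]$. Each $e\in[m]\cup\mathcal C$ has a nonempty *scope* $A_e\subseteq[k]$ and a *tolerance* $\epsilon_e\in[0,1]$.

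**Assumption 2.**

(a) For $j\in[m]$, the error $a_j$ depends only on $z_{A_j}$, and $\|a_j\|_p\le B\epsilon_j$.

(b) The density of $Z$ with respect to $\mu$ is $f_Z=c\,q\prod_{e\in\mathcal C}\psi_e$, where $c$ is a normalizing constant. Each $\psi_e$ depends only on $z_{A_e}$ and satisfies $B^{-1}\le\psi_e\le B$ and $\|\psi_e-1\|_p\le B\epsilon_e$.

Let $\mathcal P$ be the class of laws satisfying Assumption 2, and let $\mathcal P_0$ be those that also satisfy $H_0$.

**Remark 1.** No smoothness is assumed, and a tolerance of one places no constraint on the size of the error. The setting of ZHYS with bounded kernels is $k=1$, $\mu=P_Z$, $q=1$, $\mathcal C=\emptyset$ and $p=2$. Smaller scopes arise when each generator is fitted on the parents of its variable and $Z$ is fitted by a graphical model.

**Definition 1.** A family $F\subseteq[m]\cup\mathcal C$ is *connected* if the graph that joins two members when their scopes intersect is connected. With $0^0=1$ and $\max\emptyset=0$, define

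$$\Lambda(F)=\min\Big\{\prod_{e\in F}\epsilon_e^{\,y_e}:\ y\in[0,1]^F,\ \sum_{e\in F:\,v\in A_e}y_e\le p\ \text{ for all }v\in[k]\Big\},$$

$$\Pi_S=\max\big\{\Lambda(S\cup\mathcal C'):\ \mathcal C'\subseteq\mathcal C,\ S\cup\mathcal C'\text{ is connected}\big\}.$$

Thus $-\log\Lambda(F)$ is the value of a weighted fractional matching problem in which each block has capacity $p$. For $p=\infty$, computing $\Pi_S$ is a Steiner tree problem. Adding members to $F$ cannot increase $\Lambda(F)$, so $\Pi_S\le\Lambda(S)$.

To reduce the bias to $\Pi_S$, we replace pointwise multiplication by a product that can be estimated at the parametric rate. Let $f=\sum_{A\subseteq[k]}f^A$ be the Hoeffding decomposition under $\mu$. The component $f^A$ depends only on $z_A$ and integrates to zero in each block of $A$. Define

$$f_1\star f_2=\sum_{A\cap A'=\emptyset}f_1^{A}\otimes f_2^{A'} .$$

This product is commutative and associative with unit $1$. It agrees with the ordinary product when the two functions depend on disjoint blocks.

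Put $\nu=f_Z/q$ and $\bar\nu=\int\nu\,d\mu=\mathbb E[1/q(Z)]\in[B^{-1},B]$. A $\star$-product of $k+1$ functions with mean zero vanishes. Hence $\nu$ is $\star$-invertible, and the binomial series in $\nu/\bar\nu-1$ terminates:

$$\nu^{\star(1-l)}=\sum_{s=0}^k\beta_{l,s}\,\bar\nu^{\,1-l-s}\,\nu^{\star s},\qquad \beta_{l,s}=\sum_{i=s}^k(-1)^{i-s}\binom{1-l}{i}\binom is. \tag{1}$$

Let $\nu_T(z)=\nu(z)\,\mathbb E[\widehat R_T\mid Z=z]$. For a partition $\tau=\{T_1,\dots,T_l\}$ of $S$, let $c_\tau=(-1)^{l-1}(l-1)!$. Our corrected measure is

$$\Psi_S=\mathbb E\,\widehat\xi_S+\sum_{\tau:\,l\ge2}c_\tau\int\big(\nu_{T_1}\star\cdots\star\nu_{T_l}\star\nu^{\star(1-l)}\big)\otimes q\phi_Z\,d\mu. \tag{2}$$

**Lemma 2.** *Under Assumptions 1 and 2, if $S$ is tight then $\|\Psi_S-\Sigma_S\|\le K\,\Pi_S$.*

Formula (2) involves neither the scopes nor the tolerances. The bound therefore holds for every valid description of the errors at once.

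### 2.3 Sample test statistic

For bounded $u$, define

$$\mathcal Ru(z^1,\dots,z^s)=\int u\ d\bigotimes_{v=1}^k\Big(\sum_{i=1}^s\delta_{z^i_v}-(s-1)\mu_v\Big).$$

This evaluates $u$ at points assembled from blocks of different observations, and $\|\mathcal Ru\|\le(2s-1)^k\sup\|u\|$. Appendix A.2 shows that

$$\int(f_1\star\cdots\star f_s)\otimes u\,d\mu=\int f_1(z^1)\otimes\cdots\otimes f_s(z^s)\otimes\mathcal Ru\ d\mu^{\otimes s}. \tag{3}$$

Assume $n\ge m+k$. Let $\widehat U_{\tau,s}$ be the average, over distinct indices $i_1,\dots,i_{l+s}$, of

$$\widehat R^{\,i_1}_{T_1}\otimes\cdots\otimes\widehat R^{\,i_l}_{T_l}\otimes\frac{\mathcal R[q\phi_Z](Z^{i_1},\dots,Z^{i_{l+s}})}{q(Z^{i_1})\cdots q(Z^{i_{l+s}})}. \tag{4}$$

With $\widehat\nu=n^{-1}\sum_i1/q(Z^i)$, our estimator is

$$\widehat\Sigma_S=\frac1n\sum_{i=1}^n\widehat\xi_S^{\,i}+\sum_{\tau:\,l\ge2}c_\tau\sum_{s=0}^k\beta_{l,s}\,\widehat\nu^{\,1-l-s}\,\widehat U_{\tau,s}.$$

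### 2.4 Computation and size calibration via wild bootstrap

Choose a family $\mathcal S$ of subsets of $[m]$ of size at least two. Taking all such subsets gives an omnibus test. With i.i.d. standard normal multipliers $e_i$, define

$$\widehat T=n\sum_{S\in\mathcal S}\|\widehat\Sigma_S\|^2,\qquad \widehat T^{\,b}=\frac1n\sum_{S\in\mathcal S}\Big\|\sum_{i=1}^ne_i\widehat\xi_S^{\,i}\Big\|^2 .$$

We reject at level $\gamma$ when $\widehat T$ exceeds the conditional $(1-\gamma)$-quantile of $\widehat T^{\,b}$.

Each U-statistic may be replaced by an average over $N'$ random tuples, with fresh draws standing in for the $\mu_v$. This adds $K/\sqrt{N'}$ to the bound in Theorem 1, so $N'=\lceil n\log n\rceil$ suffices. For cross-fitting, one averages $\widehat\Sigma_S$ over folds before taking norms.

## 3 Theoretical Properties

### 3.1 Limiting distribution and bootstrap consistency

Let $\Sigma_S^\ast=n^{-1}\sum_i\xi_S^i$ be the oracle estimator, and let $\bar\epsilon=\max_{j\le m}\epsilon_j$.

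**Theorem 1.** *Under Assumptions 1 and 2, if $S$ is tight then*

$$\mathbb E\|\widehat\Sigma_S-\Sigma^\ast_S\|\le K\big\{\Pi_S+n^{-1/2}(\bar\epsilon+M^{-1/2})+n^{-1}\big\}.$$

In the next result, the generators, $q$ and the tolerances vary with $n$, while the scopes and $B$ stay fixed. Let $\xi=(\xi_S)_{S\in\mathcal S}$.

**Theorem 2.** *Suppose a fixed law $P$ satisfies Assumptions 1 and 2, with $\bar\epsilon\to0$ and $M\to\infty$.*

1. *Suppose $P$ satisfies $H_0$, $\mathbb E\|\xi\|^2>0$, and $\sqrt n\,\Pi_S\to0$ for all $S\in\mathcal S$. Let $\mathbb G$ be centered Gaussian with the covariance of $\xi$. Then $\widehat T\to\|\mathbb G\|^2$ in distribution, and the rejection probability tends to $\gamma$.*
2. *Under the same conditions, let $dP_n=(1+n^{-1/2}h)\,dP$ with $h$ bounded and centered. Under $P_n$, $\widehat T\to\|\mathbb G+\mathbb E[h\xi]\|^2$ in distribution, and the limiting power equals that of the oracle test.*
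3. *Suppose $P$ violates $H_0$, and $\mathcal S$ contains a minimal dependent set whose product kernel is characteristic. Then the power tends to one.*

### 3.2 Power analysis and the minimax detection boundary

Fix $S$ and $\gamma\in(0,1/4]$. The *detection boundary* $\rho_S$ is the infimum of those $\rho$ for which some test has level $\gamma$ on $\mathcal P_0$ and power at least $1-\gamma$ at every $P\in\mathcal P$ such that $S$ is tight and $\|\Sigma_S\|\ge\rho$. Tests may be randomized. They know $q$, the generators, the scopes and the tolerances.

The lower bound needs continuous blocks and nondegenerate generators.

**Assumption 3.** Each $\mu_v$ is nonatomic. For $j\in S$ there is a measurable function $s_j(x_j,z)$ with $|s_j|\le1$ and $\int s_j\,d\widehat P_{j|z}=0$, such that $\lambda_j(z)=\int\phi_js_j\,d\widehat P_{j|z}$ depends only on $z_{A_j}$. Moreover, $c_0=\|\int\lambda_S\otimes q\phi_Z\,d\mu\|>0$.

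For example, such $s_j$ exist for binary $X_j$ whose generated probabilities are bounded away from zero and one, with Gaussian or Laplacian kernels.

Let $P_0$ be the law under which $Z$ has density $q$ and the $X_j$ are drawn independently from their generators. For $t\in[0,1]$, put

$$dP_t=\Big(1+t\prod_{j\in S}s_j\Big)dP_0 .$$

Then $P_t\in\mathcal P$, the set $S$ is tight, and $\|\Sigma_S\|=c_0t$.

**Theorem 3.** *Under Assumptions 1–3,*

$$K^{-1}c_0\,(n^{-1/2}+\Pi_S)\ \le\ \rho_S\ \le\ K\gamma^{-1}(n^{-1/2}+\Pi_S). \tag{5}$$

*Moreover, every test $\varphi$ satisfies*

$$\sup_{P\in\mathcal P_0}\mathbb E_P\varphi\ \ge\ \mathbb E_{P_t}\varphi\qquad\text{for all }0\le t\le2^{-m-|\mathcal C|}\,\Pi_S. \tag{6}$$

The theorem holds for every choice of $q$ and of generators satisfying the assumptions. By (6), a uniformly valid test can have nontrivial power against $P_{t/\sqrt n}$ for every fixed $t>0$ only if $\sqrt n\,\Pi_S\to0$. The rate condition in Theorem 2 is thus necessary.

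### 3.3 The limits of sampling

Now suppose no density model is available. Take $q=1$ and $\epsilon_e=1$ for all $e\in\mathcal C$, so that only the factorization of $f_Z$ and the bound $B$ are known. Instead, the test has an *exact* generator for $Z$. A query specifies $T\subsetneq[k]$, possibly empty, and a value $z_T$. The answer is a fresh draw of the remaining blocks from the conditional density $f_Z(z)/\int f_Z\,d\mu_{T^c}$. Queries may depend on the data and on earlier answers.

**Theorem 4.** *Suppose Assumptions 1–3 hold in this setting.*

1. *For every finite $N$, statements (5) and (6) hold over all tests that make at most $N$ queries, with constants that do not depend on $N$.*
2. *If $S\cup\mathcal C'$ is connected for some $\mathcal C'\subseteq\mathcal C$, then $\Pi_S=\Lambda(S)$. The plain statistic, which makes no queries, attains the boundary.*
3. *If $S$ itself is not connected and the test may evaluate $f_Z$, the boundary is at most $K\gamma^{-1}n^{-1/2}$, however poor the generators of the $X_j$ are.*

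For a pair, $\Lambda(\{i,j\})=\epsilon_i\epsilon_j$, and an omnibus test must detect pairs. Hence, whenever the factors link the blocks, *no omnibus test built from samplers is more than doubly robust*.

With a density model the conclusion changes. If $A_1,\dots,A_m$ are disjoint, every connected family containing $S$ includes a factor. Setting $y=1$ on $S$ and on one such factor gives

$$\Pi_S\le\Big(\prod_{j\in S}\epsilon_j\Big)\max_{e\in\mathcal C}\epsilon_e .$$

The omnibus test of Section 2.4 is then at least triply robust.

### 3.4 Generators whose code is known

The weights of a generative network determine its density, so one may ask whether Theorem 4 is an artifact of black-box access. We settle this for two variables.

An *efficient generator* $G$ is a randomized polynomial-time algorithm that, on input $1^d$, outputs a pair of bit strings $Z=(Z_1,Z_2)$ with $P_Z\le2\,P_{Z_1}\otimes P_{Z_2}$. Consider all laws with $Z\sim G(1^d)$ and $X_1,X_2\in\{\pm1\}$ such that $\mathbb E[X_j\mid Z]=a_j(Z_j)$ and $|a_j|\le\epsilon$. Fair coins are then generators for the $X_j$ with error $\epsilon$.

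Let $\vartheta=\mathbb E\operatorname{Cov}(X_1,X_2\mid Z)$. A test *achieves radius* $\rho$ if both of its error probabilities for testing $H_0$ against $|\vartheta|\ge\rho$ are at most $1/4$. The sample size $n(d)\ge2$ is polynomially bounded, $\epsilon(d)$ is a power of $1/2$, and both are computable in time polynomial in $d$. Tests may depend on the code of $G$.

**Theorem 5.**

1. *If one-way functions exist, there is an efficient generator for which every randomized polynomial-time test fails to achieve radius $\epsilon^2/2$, for all large $d$.*
2. *If one-way functions do not exist, then for every efficient generator some randomized polynomial-time test achieves radius $Kn^{-1/2}$, for infinitely many $d$. Here $K$ is an absolute constant.*

*Without a limit on running time, radius $Kn^{-1/2}$ is achievable for every $d$.*

Thus, when $\sqrt n\,\epsilon^2\to\infty$, the barrier in part 1 is equivalent to the existence of one-way functions.

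## 4 Examples

Take $S=[m]$ and a common tolerance $\epsilon<1$, and write $\Pi_S=\epsilon^\kappa$. We call $\kappa$ the *order of robustness*. Oracle behavior then requires $\epsilon=o(n^{-1/(2\kappa)})$. In the table, the sampler for $Z$ is exact, whereas each factor of the density model has error $\epsilon$.

| Structure of the scopes | Exact sampler | Learned density |
|---|---|---|
| A single block | $\min(m,p)$ | $\min(m,p)$ |
| One block shared by each set of $r$ variables, $2\le r\le m$, $p=2$ | $2m/r$ | $2m/r$ |
| One private block per variable, and one factor on all blocks | $m$ | $m+1$ |
| One private block per variable, each joined to a hub block by a factor | $m$ | $m+\min(m,p)$ |
| Two variables at the ends of a chain of $k\ge2$ blocks | $2$ | $k+1$ |

The first row answers the question of ZHYS in their own setting. For $p=2$ and unequal tolerances, $\Pi_S$ is the product of the two smallest tolerances in $S$, however large $S$ is. Triple robustness with one block needs both an interaction of at least three variables and $L^3$ control of the errors.

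In the second row, $y_j=2/r$ is feasible, and summing the constraints shows that it is optimal. Every rational order $\kappa\ge2$ therefore occurs. The last row shows that the gap between samplers and likelihoods is unbounded.

## 5 Conclusion

We have determined the order of robustness for every interaction in a test of mutual CI. With samplers, it is governed by the errors of the interacting variables alone, and the direct extension of the ZHYS statistic is optimal. Higher orders are available from models of the covariates that supply densities, such as normalizing flows and autoregressive networks.

The results have three limitations. The constants grow at least exponentially with the number of variables and blocks, and we have not studied the correction numerically. The density of $Z$ must be bounded relative to a product measure. Finally, the lower bounds concern classes defined by error bounds alone, so they do not exclude gains from smoothness. Boundaries for a growing number of blocks remain open.

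## Appendix: Proofs

### A.1 Proof of Lemma 1

Write $\widehat R_j=R_j+a_j(Z)+W_j$, where $W_j$ is the Monte Carlo error. Given $Z$, the $W_j$ are centered, mutually independent and independent of $X$. Tightness gives $\mathbb E[R_T\mid Z]=0$ for $\emptyset\ne T\subsetneq S$. Expanding the tensor products yields the two displayed identities.

Expanding $\phi_j(X_j)=R_j+g_j(Z)$ in the same way gives

$$\mathbb E\Big[\bigotimes_{j\in S}\phi_j(X_j)\,\Big|\,Z\Big]=g_S(Z)+\mathbb E[R_S\mid Z].$$

Hence $\Sigma_S$ is the difference between the two mean embeddings. ∎

### A.2 Proof of (3) and Lemma 2

**An operator form of $\star$.** Let $h$ be a function of $s$ copies $z^1,\dots,z^s$ of $z$. Define $\mathcal L_vh=\sum_{i=1}^sh_i-(s-1)\bar h$. Here $h_i$ integrates out every copy of block $v$ except the $i$th, which is renamed $z_v$, and $\bar h$ integrates out all copies of block $v$. Put $\mathcal L=\prod_v\mathcal L_v$. Then:

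- (L1) $\|\mathcal Lh\|_1\le(2s-1)^k\|h\|_1$.
- (L2) $\mathcal Lh$ is unchanged when the copies of any one block are permuted.
- (L3) $\mathcal L[f_1(z^1)\otimes\cdots\otimes f_s(z^s)]=f_1\star\cdots\star f_s$.

The first two properties are immediate. For (L3), consider a product of Hoeffding components. The operator $\mathcal L_v$ preserves it if at most one component involves block $v$, and annihilates it otherwise. The adjoint of $\mathcal L$ is $\mathcal R$, which proves (3).

By (L1), (L3) and (1), we have $\|f_1\star f_2\|_1\le3^k\|f_1\|_1\|f_2\|_1$ and $\|\nu^{\star(1-l)}\|_1\le K$ for $l\le m$. Assumption 2 also gives $c\le K$ and $f_Z\le K$.

**A Hölder inequality.** Finner's (1992) inequality concerns nonnegative functions $h_e$ on a product of probability spaces, where $h_e$ depends on the coordinates in $A_e$. If $x_e\ge0$ and $\sum_{e:v\in A_e}x_e\le1$ for all $v$, then $\int\prod_eh_e^{x_e}\le\prod_e(\int h_e)^{x_e}$. Suppose $0\le h_e\le1$ and $y$ is feasible in Definition 1. Applying the inequality to $h_e^p$ with $x_e=y_e/p$, and using $h_e\le h_e^{y_e}$, gives

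$$\int\prod_{e\in F}h_e\le\prod_{e\in F}\|h_e\|_p^{\,y_e}. \tag{7}$$

For $p=\infty$, (7) is immediate.

**Step 1: replicas.** Let $r=|S|$. By Lemma 1, $\Psi_S-\Sigma_S=\int\Gamma\otimes q\phi_Z\,d\mu$, where

$$\Gamma=\sum_{\tau}c_\tau\,(\nu a_{T_1})\star\cdots\star(\nu a_{T_l})\star\nu^{\star(1-l)}$$

and the sum now runs over all partitions of $S$. It suffices to show that $\|\Gamma\star\nu^{\star(r-1)}\|_1\le K\Pi_S$.

Complexify the Hilbert spaces and let $\omega$ be a primitive $r$th root of unity. For $j\in S$, put $b_j=\sum_{i=1}^r\omega^ia_j(z^i)$. We claim that

$$\Gamma\star\nu^{\star(r-1)}=\frac1r\,\mathcal L\Big[\prod_{i=1}^r\nu(z^i)\ \bigotimes_{j\in S}b_j\Big]. \tag{8}$$

Expand the right side over maps $\iota:S\to[r]$, and group the maps by their partition $\tau$ into level sets. By (L3), the term $(\nu a_{T_1})\star\cdots\star(\nu a_{T_l})\star\nu^{\star(r-l)}$ has coefficient

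$$c'_\tau=\frac1r\sum_{\iota\text{ with level sets }\tau}\omega^{\sum_j\iota(j)} .$$

The sum of $c'_{\tau'}$ over $\tau$ and all its coarsenings $\tau'$ is $r^{-1}\prod_{T\in\tau}\sum_{i=1}^r\omega^{i|T|}$. This equals one if $\tau=\{S\}$ and zero otherwise. That is the defining recursion for the Möbius function of the partition lattice, so $c'_\tau=c_\tau$, and (8) follows.

**Step 2: disconnected terms cancel.** For $e\in\mathcal C$, put $b_e=\prod_{i=1}^r\psi_e(z^i)-1$. Then

$$\prod_{i=1}^r\nu(z^i)=c^r\sum_{\mathcal C'\subseteq\mathcal C}\ \prod_{e\in\mathcal C'}b_e .$$

Fix $\mathcal C'$ and let $h=\prod_{e\in\mathcal C'}b_e\bigotimes_{j\in S}b_j$. Let $F$ be a connected component of $S\cup\mathcal C'$ that meets $S$. Cyclically shift the $r$ copies of every block in $\bigcup_{e\in F}A_e$, in the direction that multiplies each $b_j$ with $j\in F\cap S$ by $\omega$.

The $b_e$ with $e\in F\cap\mathcal C'$ are symmetric in the copies, so they do not change. Members outside $F$ do not involve the shifted blocks. Hence $h$ is multiplied by $\omega^{|F\cap S|}$. By (L2), $\mathcal Lh=0$ unless $F\supseteq S$.

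**Step 3: connected terms are small.** Suppose $F\supseteq S$. Every $b_e$, for $e\in S\cup\mathcal C'$, is bounded by $K$ and has $L^p(\mu^{\otimes r})$ norm at most $K\epsilon_e$. Bound the members outside $F$ by $K$. Apply (7) to the rest, treating the $r$ copies of each block as one coordinate. This gives $\|h\|_1\le K\Lambda(F)\le K\Pi_S$. Summing over $\mathcal C'$ and using (L1) completes the proof. ∎

### A.3 Proofs of Theorems 1 and 2

**Theorem 1.** By (3),

$$\mathbb E\widehat U_{\tau,s}=\int(\nu_{T_1}\star\cdots\star\nu_{T_l}\star\nu^{\star s})\otimes q\phi_Z\,d\mu .$$

By (1) and (2), $\widehat\Sigma_S-\Sigma_S^\ast$ is therefore the sum of three parts:

- the bias $\Psi_S-\Sigma_S$;
- the centered sample mean of $\widehat\xi_S-\xi_S$;
- a fixed linear combination of the differences $\widehat\nu^{\,1-l-s}\widehat U_{\tau,s}-\bar\nu^{\,1-l-s}\mathbb E\widehat U_{\tau,s}$.

Lemma 2 bounds the first part. For the second, all residuals have norm at most two and $\mathbb E\|W_j\|^2\le1/M$. Since $f_Z\le K$ and $p\ge2$, telescoping the tensor product gives

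$$\mathbb E\|\widehat\xi_S-\xi_S\|^2\le K(\bar\epsilon^2+M^{-1}). \tag{9}$$

For the third part, the kernel (4) is bounded by $K$. Condition on any one of its arguments. Since $l\ge2$, some other argument carries a residual $\widehat R_T$ with $\emptyset\ne T\subsetneq S$. Averaging that argument given its $Z$ replaces $\widehat R_T$ by $a_T(Z)$, and $\mathbb E\|a_T(Z)\|\le K\bar\epsilon$. So the mean and all first-order projections of the kernel have norm at most $K\bar\epsilon$. Hoeffding's variance formula gives

$$\mathbb E\|\widehat U_{\tau,s}-\mathbb E\widehat U_{\tau,s}\|^2\le K(\bar\epsilon^2/n+n^{-2}).$$

Finally, $\widehat\nu,\bar\nu\in[B^{-1},B]$ and $\mathbb E|\widehat\nu-\bar\nu|\le Kn^{-1/2}$. The third part thus has expected norm at most $K(\bar\epsilon n^{-1/2}+n^{-1})$. ∎

**Theorem 2.** Under $H_0$ every $S$ is tight, so Theorem 1 gives $\sqrt n(\widehat\Sigma_S-\Sigma_S^\ast)\to0$ in probability. The central limit theorem in Hilbert space gives the limit of $\widehat T$.

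By (9), $n^{-1/2}\sum_ie_i(\widehat\xi^{\,i}-\xi^i)\to0$ in mean square. Given the data, $n^{-1/2}\sum_ie_i\xi^i$ is Gaussian, and its covariance converges almost surely in trace norm to that of $\mathbb G$. The distribution function of $\|\mathbb G\|^2$ is continuous and strictly increasing on $(0,\infty)$. The bootstrap quantile therefore converges in probability to the corresponding quantile of $\|\mathbb G\|^2$. This proves part 1.

The laws $P_n^{\otimes n}$ are contiguous to $P^{\otimes n}$, and they remain so after the synthetic draws and multipliers are adjoined. All the convergences in probability persist, and Le Cam's third lemma gives part 2.

For part 3, a minimal dependent set $S$ is tight and has $\Sigma_S\ne0$ by Lemma 1. Since $\Pi_S\le\bar\epsilon\to0$, Theorem 1 gives $\widehat\Sigma_S\to\Sigma_S$ in probability. Hence $\widehat T\to\infty$, while the conditional mean of $\widehat T^{\,b}$ is bounded. ∎

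### A.4 Proofs of Theorems 3 and 4

**Upper bounds.** Theorem 1 gives $\mathbb E\|\widehat\Sigma_S-\Sigma_S\|\le\Delta:=K(n^{-1/2}+\Pi_S)$ whenever $S$ is tight. Reject when $\|\widehat\Sigma_S\|>\Delta/\gamma$. By Markov's inequality, this test has level $\gamma$ and has power at least $1-\gamma$ when $\|\Sigma_S\|>2\Delta/\gamma$.

In part 2 of Theorem 4, members with tolerance one do not change $\Lambda$, so $\Pi_S=\Lambda(S)$. By Lemma 1 and (7), the plain statistic has bias at most $K\Lambda(S)$. For part 3, apply Theorem 1 with $q=f_Z$, no factors and a larger $B$. Then $\Pi_S=0$.

**The parametric lower bound.** For $t=1/(2\sqrt n)$,

$$\chi^2(P_t^{\otimes n},P_0^{\otimes n})\le(1+t^2)^n-1\le e^{1/4}-1 .$$

The total variation distance is therefore below $0.27$. The two laws share the same covariate distribution, so queries do not help. Hence $\rho_S\ge c_0/(2\sqrt n)$.

It remains to prove (6), which implies $\rho_S\ge c_02^{-m-|\mathcal C|}\Pi_S$. We treat two cases together: general $q$ with $N=0$ queries, and $q=1$ with $N$ queries. Assume $\Pi_S>0$, since otherwise (6) is trivial. Let $F=S\cup\mathcal C'$ be a connected family attaining $\Pi_S$, and let $V=\bigcup_{e\in F}A_e$.

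**Step 1: duality.** There exist $\alpha_e,\pi_v\in(0,1]$ such that

$$\alpha_e\prod_{v\in A_e}\pi_v^{1/p}\le\epsilon_e\quad(e\in F),\qquad \prod_{e\in F}\alpha_e\prod_{v\in V}\pi_v=\Lambda(F). \tag{10}$$

For $p=\infty$, take $\alpha_e=\epsilon_e$ and $\pi_v=1$. For $p<\infty$, the linear program that defines $-\log\Lambda(F)$ has the dual

$$\min\Big\{\sum_ex_e+p\sum_vx'_v:\ x,x'\ge0,\ x_e+\sum_{v\in A_e}x'_v\ge-\log\epsilon_e\Big\}.$$

At an optimum, take $\alpha_e=\exp(-x_e)$ and $\pi_v=\exp(-px'_v)$.

**Step 2: hidden labels.** Choose a spanning tree of the intersection graph of $F$. Assign each tree edge $\ell=\{e,e'\}$ to a block in $A_e\cap A_{e'}$. Let $u$ be uniform on $[0,1)^k$. From $u_v$, construct a Bernoulli($\pi_v$) variable $I_v$ and one fair sign $\sigma_\ell$ for each edge assigned to $v$, all independent. For $e\in F$, define

$$d_e(u)=\frac{\alpha_e}2\prod_{v\in A_e}I_v\prod_{\ell\ni e}\sigma_\ell .$$

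This depends only on $u_{A_e}$. It satisfies $|d_e|\le1/2$, and its $L^p$ norm is at most $\epsilon_e$ by (10).

If $\emptyset\ne F'\subsetneq F$, some tree edge has exactly one endpoint in $F'$, so $\mathbb E\prod_{e\in F'}d_e=0$. For $F'=F$, the expectation is $2^{-|F|}\Lambda(F)$. By shrinking one $d_e$, we can make this expectation equal to any $t$ allowed in (6). Put $w=\prod_{e\in\mathcal C'}(1+d_e)$. Then

$$\mathbb E_u\,w=1,\qquad \mathbb E_u\Big[w\prod_{j\in S}(1+d_js_j)\Big]=1+t\prod_{j\in S}s_j, \tag{11}$$

where the arguments of the $s_j$ are held fixed.

**Step 3: embedding the labels in $Z$.** Choose measurable maps $H_v$ that send $\mu_v$ to the uniform law on $[0,1)$. For a large integer $D$, call $\lfloor DH_v(z_v)\rfloor$ the *cell* of $z_v$. Let $\theta=(\theta_{v,i})$ be independent uniform variables, one for each cell of each block. Let $U_v(z_v)$ be the fractional part of $DH_v(z_v)+\theta_{v,i}$, where $i$ is the cell of $z_v$.

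For fixed $\theta$, the map $U=(U_1,\dots,U_k)$ sends $\mu$ to the uniform law. For fixed points in distinct cells, the values of $U_v$ are independent and uniform as functions of $\theta$. Define

$$dP^\theta=c_\theta^{-1}\,w(U(z))\prod_{j\in S}\big\{1+d_j(U(z))\,s_j(x_j,z)\big\}\,dP_0,\qquad c_\theta=\int q\,w(U)\,d\mu .$$

Under $P^\theta$, the $X_j$ are independent given $Z$. The errors are $a_j=d_j(U)\lambda_j$ for $j\in S$ and $\psi_e=1+d_e(U)$ for $e\in\mathcal C'$, and all other errors vanish. Since $\|\lambda_j\|\le1$, we have $P^\theta\in\mathcal P_0$ for every $\theta$. When $q=1$, we also have $c_\theta=1$.

**Step 4: averaging the transcript.** We may assume that exactly $N$ queries are made. The transcript consists of the data, the internal randomness of the test, and the queries with their answers. Let $\mathbb Q_t$ be its law under $P_t$, and let $L_\theta$ be its density under $P^\theta$ with respect to $\mathbb Q_0$.

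Then $c_\theta^nL_\theta$ is a product of $n$ data factors $w(U)\prod_j(1+d_j(U)s_j)$ and $N$ query factors

$$w(U(z))\big/w_T(U_T(z_T)).$$

Here $z$ combines the query $z_T$ with its answer, and $w_T$ is the marginal of $w$ on the coordinates in $T$.

Call a transcript *fresh* if each block value that appears in the data or in an answer lies in a cell not occupied by any earlier observation, query or answer. Under $\mathbb Q_t$, such a value falls in any given cell with conditional probability at most $B/D$. Hence

$$\mathbb Q_t(\text{not fresh})\le Bk(n+N)^2/D .$$

Fix a fresh transcript and average over $\theta$, starting from the last query. The shifts $\theta_{v,i}$ of the cells of its answer occur only in the numerator of its own factor. Integrating them out turns that factor into one. The same argument now applies to the preceding query, and so on, until all query factors are removed.

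The data points occupy distinct cells, so their labels are independent and uniform. By (11), $\mathbb E_\theta[c_\theta^nL_\theta]=d\mathbb Q_t/d\mathbb Q_0$ on fresh transcripts. Consequently,

$$\mathbb E_\theta[c_\theta^n]\ \sup_{P\in\mathcal P_0}\mathbb E_P\varphi\ \ge\ \mathbb E_\theta\big[c_\theta^n\,\mathbb E_{P^\theta}\varphi\big]\ \ge\ \mathbb E_{P_t}\varphi-Bk(n+N)^2/D .$$

Finally, write $c_\theta^n$ as an $n$-fold integral and split it according to whether the cells are distinct. This gives $\mathbb E_\theta c_\theta^n\le1+2^{n|\mathcal C|}Bkn^2/D$. Letting $D\to\infty$ proves (6) in both cases. ∎

### A.5 Proof of Theorem 5

We use two published results.

- If one-way functions exist, there is a polynomial-time map $g:\{0,1\}^d\to\{0,1\}^{2d}$ whose output on a uniform seed cannot be distinguished from a uniform string in polynomial time, except with negligible advantage (Håstad et al., 1999). By a hybrid argument, the same holds for polynomially many independent outputs.
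- If one-way functions do not exist, let $f$ be any polynomial-time family of maps with uniform input $x$, and let $Q$ be any polynomial. Then there is a randomized polynomial-time algorithm $\mathcal I$ such that, for infinitely many $d$, the laws of $(x,f(x))$ and $(\mathcal I(f(x)),f(x))$ are within total variation $1/Q(d)$ (Impagliazzo and Luby, 1989).

**Part 1.** The generator draws fair signs $L_1,L_2$ with $\mathbb EL_1L_2=1/2$. Independently for each $j$, it outputs $Z_j=g(\text{fresh seed})$ if $L_j=1$, and a uniform string of length $2d$ otherwise. The law of $(L_1,L_2)$ is at most $3/2$ times the product of its marginals, so the same is true of $Z$. Let $\ell(z)=1$ on the range of $g$ and $\ell(z)=-1$ elsewhere. Then $\Pr\{\ell(Z_j)\ne L_j\}\le2^{-d}$.

Under the null, let the $X_j$ be conditionally independent signs with means $\epsilon\,\ell(Z_j)$. Under the alternative, let $(X_1,X_2)$ be fair signs, independent of $Z$, with $\mathbb EX_1X_2=\epsilon^2/2$. Both laws belong to the model, and the alternative has $\vartheta=\epsilon^2/2$.

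Replacing $\ell(Z_j)$ by $L_j$ changes the law of the null sample by at most $2n2^{-d}$ in total variation. After this change, each of the two samples is computed in polynomial time from fair coins and $2n$ independent outputs of $g$. Replacing those outputs by uniform strings changes the rejection probability of a polynomial-time test only negligibly.

After the replacement, the two samples have the same law. In both, $Z$ is uniform and independent of $(X_1,X_2)$, which are fair signs with correlation $\epsilon^2/2$. The two error probabilities therefore sum to at least $1-o(1)$.

**Part 2.** Let $\mu=P_{Z_1}\otimes P_{Z_2}$ and $w=dP_Z/d\mu\le2$. Let $f$ toss a fair coin and output a draw from $P_Z$ on heads and a draw from $\mu$ on tails. This takes at most two runs of $G$. The posterior probability of heads given the output $z$ is $\beta(z)=w(z)/(1+w(z))\le2/3$.

Take $\mathcal I$ with error at most $n^{-1/2}$, and let $\beta'(z)$ be the probability that it reports heads. The law of the output of $f$ is at least $\mu/2$, so $\int|\beta'-\beta|\,d\mu\le2n^{-1/2}$.

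Estimate $\beta'(z)$ from $n$ runs of $\mathcal I$ and truncate at $2/3$. Call the result $\widehat\beta(z)$, and put $\widehat w=\widehat\beta/(1-\widehat\beta)$. The map $x\mapsto x/(1-x)$ is $9$-Lipschitz on $[0,2/3]$, so

$$\int\mathbb E|\widehat w-w|\,d\mu\le23\,n^{-1/2}.$$

Split the sample into $\lfloor n/2\rfloor$ pairs $(X,Z),(X',Z')$. Using fresh randomness for each pair, average the quantities

$$X_1X_2-X_1X_2'\,\widehat w(Z_1,Z_2').$$

They are independent and bounded by $3$. Their mean is

$$\vartheta+\int a_1a_2\,(w-\mathbb E\widehat w)\,d\mu,$$

which is within $23n^{-1/2}$ of $\vartheta$. By Chebyshev's inequality, thresholding the absolute value of the average achieves radius $Kn^{-1/2}$. Without a limit on running time, $w$ can be computed exactly by enumerating the coins of $G$, and the same test works for every $d$. ∎
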